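# THE COST OF CONTINUOUS SECOND DERIVATIVES IN MULTIPLIER METHODS FOR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The penalty Lagrangian for inequality constraints has discontinuous second derivatives, and many twice differentiable substitutes have been proposed. We determine what such a substitution costs. Consider convex programs with $m$ constraints and a Kuhn–Tucker vector of Euclidean norm at most $R$. A deterministic method learns about the problem through $N$ exact minimizations, each with a convex nondecreasing penalty of its own choice. If the penalties have $M$-Lipschitz Hessians and $m$ exceeds a constant times $N^2$, the least worst-case error has order $R^{3/2}m^{1/4}M^{-1/2}N^{-7/4}$. The penalty Lagrangian with parameter $r$ attains $R^2/(rN^2)$ for every $m$. In the same range of $m$, we find the optimal order for every concave modulus of continuity of a derivative of order two or more; none allows a bound independent of $m$. The lower bounds hold for linear programs and nonseparable penalties, and a new multiplier method attains them. Finally, adding squared violations to the ordinary Lagrangian gives only the order $R^2/(rN)$ when $m\ge 2N$.

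## 1. Introduction

The inequalities in a convex program

$$\text{(P)}\qquad \text{minimize } f_0(x)\ \text{ over } x\in X,\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m,$$

can be removed by means of Rockafellar's penalty Lagrangian [13],

$$L_r(x,y)=f_0(x)+\frac1{4r}\sum_{i=1}^m\big[\theta(y_i+2rf_i(x))^2-y_i^2\big],\qquad \theta(t)=\max\{0,t\}. \tag{1.1}$$

One minimizes $L_r(\cdot,y)$ for a sequence of vectors $y$, keeping $r$ fixed. The second derivatives of $L_r$ jump where $f_i(x)=-y_i/2r$. By [13, Theorem 5.1], the jumps stay away from a solution satisfying strict complementarity and the other standard second-order conditions. This was one reason for preferring (1.1) to the simpler expression

$$f_0(x)+\sum_{i=1}^m y_if_i(x)+r\sum_{i=1}^m\theta(f_i(x))^2,\qquad y\ge0. \tag{1.2}$$

Away from such a solution the jumps remain, and they are an obstacle to Newton's method. Much subsequent work has sought to remove them. Examples are the Lagrangians of Mangasarian [9] and of Kort and Bertsekas [8], the exponential multiplier method [14], modified barriers [12], and penalty/barrier functions [2].

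For (1.1), the number of minimizations needed is well understood. Güler's acceleration [6] gives an error $O(R^2/rN^2)$ after $N$ minimizations, where $R$ bounds the norm of a Kuhn–Tucker vector. Jang, Das Gupta and Ryu [7] proved this acceleration exactly optimal for proximal minimization.

Less is known for smooth substitutes. Yan and He [16] obtain an error $O(1/N)$ for Bregman multiplier methods, and an accelerated rate under a triangle scaling assumption. The contracting proximal method of Doikov and Nesterov [4], applied to the dual with prox-function $\sum y_i^{3/2}$, uses penalties with Lipschitz Hessians and leads to the order $m^{1/4}N^{-3/2}$. The lower bounds in [1, 5] concern gradient steps in Bregman geometry, rather than minimizations of a Lagrangian. We know of no published lower bound covering all twice differentiable penalties.

Our main result is such a bound, with a method that attains it. We consider deterministic methods which see only the minimizers of their subproblems and the function values there. Suppose the penalties have $2r$-Lipschitz gradients and $M$-Lipschitz Hessians, and that $m$ exceeds a constant times $N^2$. Then the optimal error has order

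$$\frac{R^2}{rN^2}+\frac{R^{3/2}m^{1/4}}{M^{1/2}N^{7/4}}. \tag{1.3}$$

To keep the performance of (1.1), therefore, $M$ must grow like $r^2\sqrt{mN}/R$. Theorem 5.1 treats other degrees of smoothness. Theorem 6.1 shows that the alternative (1.2) does not attain the order $N^{-2}$ either, when $m\ge 2N$.

The lower bounds use the resisting oracle technique of Nemirovsky and Yudin [11]. Lemma 3.3 is in the spirit of Wells [15] and of Nemirovskii and Semenov [10], who found obstructions to approximation on Hilbert space by functions with uniformly continuous second derivatives. Its proof uses Lindeberg's replacement argument. In Section 4 we smooth $\theta$ by convolution, as in [3]; the new ingredient there is the multiplier update.

## 2. Penalty functions and the minimax error

Write $f=(f_1,\dots,f_m)$, let $\theta$ act on vectors componentwise, and let $|\cdot|$ be the Euclidean norm. A *penalty function* is a differentiable convex function $\varphi:\mathbf R^m\to\mathbf R$ which is nondecreasing in each variable. Monotonicity ensures that the subproblem

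$$\text{minimize } f_0(x)+\varphi(f(x))\ \text{ over } x\in X \tag{2.1}$$

is convex whenever the $f_i$ are. Multipliers and parameters are absorbed in $\varphi$, which need not be separable.

Fix $m$ and $R>0$. Problem (P) is *admissible* if:

- $X$ is a compact convex set in a finite-dimensional space, and $f_0,\dots,f_m$ are continuous and convex on $X$;
- the optimal value $\mu$ is finite;
- there is a Kuhn–Tucker vector $\bar y$ with $|\bar y|\le R$, that is, $\bar y\ge0$ and $f_0+\bar y\cdot f\ge\mu$ on $X$.

The *error* of $x\in X$ is

$$\eta(x)=f_0(x)-\mu+2R\,|\theta(f(x))|. \tag{2.2}$$

Since $f_0(x)-\mu\ge-R|\theta(f(x))|$, the error bounds both $|f_0(x)-\mu|$ and $R|\theta(f(x))|$.

Let $\Phi$ be a family of penalty functions. An *$N$-step method* for $\Phi$ knows $X$, $m$, $R$ and $N$. At step $k$ it chooses $\varphi_k\in\Phi$, as an arbitrary deterministic function of the earlier answers. It receives a solution $x^k$ of (2.1), together with $f_0(x^k)$ and $f(x^k)$. After $N$ steps it names any point of $X$. This is the information used by the dual scheme in [13, Section 4].

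We denote by $\eta_N(\Phi)$ the infimum, over all such methods, of the worst error of the point named. The worst case is taken over admissible problems and over the choice of minimizers.

Our upper bounds rest on the following form of a standard estimate. Put

$$A_k=\tfrac12k(k+1),\qquad \bar x=\frac1{A_N}\sum_{k=1}^Nk\,x^k,\qquad z^k=\nabla\varphi_k(f(x^k)),\qquad z^0=0 .$$

**Lemma 2.1.** *Let $u^k\ge f(x^k)$ satisfy $z^k\cdot u^k=z^k\cdot f(x^k)$, and let $S^k=\sum_{j\le k}ju^j$, with $S^0=0$. Then $f(\bar x)\le S^N/A_N$ and*

$$A_N\big(f_0(\bar x)-\mu\big)+\sum_{k=1}^N(A_kz^k-A_{k-1}z^{k-1})\cdot u^k\le0. \tag{2.3}$$

**Proof.** The first assertion follows from convexity. For $x\in X$ and $0<t\le1$, convexity and monotonicity give

$$f_0(x^k)+\varphi_k(f(x^k))\le(1-t)f_0(x^k)+tf_0(x)+\varphi_k\big((1-t)f(x^k)+tf(x)\big).$$

Letting $t\downarrow0$, we see that $x^k$ minimizes $f_0+z^k\cdot f$ over $X$. The minimum is $d_k=f_0(x^k)+z^k\cdot u^k$, and $d_k\le\mu$ because $z^k\ge0$. For $k\ge2$ we also have $d_{k-1}\le f_0(x^k)+z^{k-1}\cdot u^k$. Hence, with $d_0=0$,

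$$A_kd_k-A_{k-1}d_{k-1}\ge kf_0(x^k)+(A_kz^k-A_{k-1}z^{k-1})\cdot u^k .$$

Sum over $k$ and use the convexity of $f_0$. ∎

For comparison we record the known bound for (1.1). The method is Güler's [6], applied to the dual.

**Proposition 2.2.** *Let $x^k$ minimize $L_r(\cdot,y^k)$, where*

$$y^k=(A_{k-1}z^{k-1}+2rkS^{k-1})/A_k,\qquad u^k=(z^k-y^k)/2r .$$

*Then $\eta(\bar x)\le 2R^2/(rN(N+1))$.*

**Proof.** Here $z^k=\theta(y^k+2rf(x^k))$, so $u^k$ is allowed in Lemma 2.1. The $k$th term in (2.3) is

$$2r(kS^{k-1}+A_ku^k)\cdot u^k\ge r\big(|S^k|^2-|S^{k-1}|^2\big).$$

Thus $f_0(\bar x)-\mu+rA_N|\theta(f(\bar x))|^2\le0$, which implies $\eta(\bar x)\le R^2/(rA_N)$. ∎

## 3. A lower bound

**Theorem 3.1.** *Let $p\ge1$ be an integer, $K_p=p\,2^{p+10}$, $m\ge K_pN^2$ and $\sigma>0$. Suppose that every $\varphi\in\Phi$ satisfies, for $i=1,\dots,m$,*

$$\Big|\sum_{j=0}^{p+1}(-1)^{j}\binom{p+1}{j}\varphi(u+2j\sigma e_i)\Big|\le D:=\frac{\sigma R}{4\sqrt{mN}} \tag{3.1}$$

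*whenever the points involved lie in the cube $[-3p\sigma,3p\sigma]^m$. Then*

$$\eta_N(\Phi)\ge\frac{1}{2^{p+7}\sqrt p}\,\frac{R\sigma\sqrt m}{N^{3/2}}. \tag{3.2}$$

*This remains true for linear programs over a simplex which satisfy the Slater condition.*

The linear program will be revealed one vertex at a time. Each new vertex violates a fresh block of constraints, in a way that a smooth penalty barely detects. The method may try to anticipate this by placing multipliers on constraints that have not yet been violated. A strictly feasible vertex limits the total of these multipliers, and with $K_pN^2$ blocks we can avoid them.

A *column* is a pair $(a,u)\in\mathbf R\times\mathbf R^m$. For a finite set $T$ of columns, a *minimizer over $T$* is a point $(a',u')$ minimizing $a+\varphi(u)$ on $\operatorname{conv}T$. Its *multiplier* is $z'=\nabla\varphi(u')\ge0$, and its *level* is $d'=a'+z'\cdot u'$. By convexity, a point $(a',u')\in\operatorname{conv}T$ is a minimizer if and only if

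$$a+z'\cdot u\ge d'\quad\text{for all }(a,u)\in T. \tag{3.3}$$

**Lemma 3.2.** *Fix a column $(a^0,u^0)$ and $\varepsilon>0$, and put $T_0=\{(a^0,u^0)\}$. Suppose that, as $\varphi_1,\dots,\varphi_N\in\Phi$ are presented in turn, we can form $T_k$ by adding at most one column to $T_{k-1}$ and select a minimizer for $\varphi_k$ over $T_k$, with multiplier $z^k$ and level $d_k$, so that in the end:*

(a) *for every $k$ we have $d_k\le0$, and $a+z^k\cdot u\ge d_k$ on $T_N$;*

(b) *for some $\hat y\ge0$ with $|\hat y|\le2R$, we have $a\ge-\varepsilon$ and $a+\hat y\cdot u\ge\varepsilon$ on $T_N$.*

*Then $\eta_N(\Phi)\ge\varepsilon/2$.*

**Proof.** Let $X$ be a simplex with vertices numbered $0,\dots,N+2$. The affine map $(f_0,f)$ is specified by assigning a column to each vertex. Vertex $0$ receives $(a^0,u^0)$. At step $k$, vertex $k$ receives the new column, or $(a^0,u^0)$ if there is none. We answer with a combination $x^k$ of the vertices $0,\dots,k$ which represents the selected minimizer.

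The method finally names a point $\hat x$. One of the last two vertices has weight at most $\frac12$ in $\hat x$. Assign $(0,0)$ to that vertex and $(a^0,u^0)$ to the other. By (a) and (3.3), every $x^k$ solves its subproblem for the completed program.

By (b), all columns satisfy $a+\frac12\hat y\cdot u\ge0$. Hence $\mu=0$, and $\frac12\hat y$ is a Kuhn–Tucker vector of norm at most $R$. Moreover $\eta(\hat x)\ge f_0(\hat x)+\hat y\cdot f(\hat x)\ge\varepsilon/2$. ∎

The next lemma contains our only use of smoothness. Put $\gamma=2^{-p}$.

**Lemma 3.3.** *Let $\varphi$ satisfy (3.1), let $u^\circ\in[-p\sigma,\sigma]^m$, and let $I$ be a set of $n$ indices. There is a finitely valued random vector $v\in[-p\sigma,\sigma]^m$, supported on $I$, with the following properties. Its positive entries equal $\sigma$, their number $\nu(v)$ has mean $\gamma n$, and*

$$\mathbb E\,\varphi(u^\circ+2v)\le\varphi(u^\circ)+\gamma nD. \tag{3.4}$$

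**Proof.** For $0\le j\le p+1$, give the number $(j-p)\sigma$ the mass $\gamma\binom{p+1}{j}$. The masses with $p+1-j$ even form a probability distribution. Its only positive value is $\sigma$, which has mass $\gamma$. The masses with $p+1-j$ odd form a probability distribution on nonpositive numbers.

Let $v$ and $v'$ have independent entries on $I$, drawn from the first and second distributions respectively, and zero entries elsewhere. Replace the entries of $v$ by those of $v'$ one at a time. Each replacement changes the expectation in (3.4) by $\gamma$ times an average of differences of the form (3.1), all taken within the cube. The total change is thus at most $\gamma nD$. Since $v'\le0$, monotonicity gives $\varphi(u^\circ+2v')\le\varphi(u^\circ)$. ∎

Adding a column moves the minimizer, and we need to control the new level.

**Lemma 3.4.** *Let $\delta>0$. Suppose that $(a^\circ,u^\circ)$ is a minimizer over $T\cup\{(\ell,0)\}$, with multiplier $z^\circ$ and level $\ell$. If*

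$$z^\circ\cdot v\ge-\delta/2,\qquad \varphi(u^\circ+2v)-\varphi(u^\circ)\le\delta/2, \tag{3.5}$$

*then every minimizer over $T\cup\{(\ell-\delta,v)\}$ has level at most $\ell$.*

**Proof.** Suppose a minimizer $(a',u')$ has multiplier $z'$ and level $d'>\ell$. Add the gradient inequalities

$$\varphi(u')\ge\varphi(u^\circ)+z^\circ\cdot(u'-u^\circ),\qquad \varphi(u^\circ+2v)\ge\varphi(u')+z'\cdot(u^\circ+2v-u').$$

This gives

$$\varphi(u^\circ+2v)-\varphi(u^\circ)\ge(a'+z^\circ\cdot u'-\ell)+(a^\circ+z'\cdot u^\circ-d')+2z'\cdot v .$$

Now apply (3.3) to both minimizers. With the first part of (3.5), we obtain

$$a'+z^\circ\cdot u'\ge\ell-\tfrac32\delta,\qquad a^\circ+z'\cdot u^\circ\ge\min\{d',\ell\}=\ell,\qquad z'\cdot v\ge d'-\ell+\delta .$$

Therefore $\varphi(u^\circ+2v)-\varphi(u^\circ)\ge\frac12\delta+d'-\ell>\frac12\delta$, contrary to (3.5). ∎

**Proof of Theorem 3.1.** Put $B=K_pN^2$ and $n=\lfloor m/B\rfloor$. Fix $B$ disjoint sets of $n$ indices, called *blocks*. Define

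$$\varepsilon=R\sigma\sqrt{\gamma n/(2N)},\qquad \delta=\varepsilon/(5N),\qquad H=20pN^2 .$$

Since $n\ge m/(2B)$, the number $\varepsilon/2$ is at least the right side of (3.2). Since $m\ge nB$ and $\gamma K_p\ge1024$, we also have

$$nD\le\delta/16. \tag{3.6}$$

We apply Lemma 3.2 with the strictly feasible initial column

$$a^0=(2pN+1)\varepsilon,\qquad u^0=-p\sigma(1,\dots,1).$$

All columns will have $u\in[-p\sigma,\sigma]^m$.

For $z\ge0$ and a block $I$, let $W(z,I)=p\sigma\sum_{i\in I}z_i$. Any $v\in[-p\sigma,\sigma]^m$ supported on $I$ satisfies $z\cdot v\ge-W(z,I)$. Suppose $z$ and $d$ are the multiplier and level of a minimizer over a set containing $(a^0,u^0)$. By (3.3) and the inequality $a^0+\varepsilon\le H\delta$,

$$\sum_IW(z,I)\le a^0-d\le H\delta+\ell-d\qquad\text{for every }\ell\ge-\varepsilon. \tag{3.7}$$

*Choice of the objective value.* Let $c(\tau)=-\varepsilon+2\tau\delta$. We shall choose integers $0=\tau_0<\tau_1<\dots<\tau_N$, and arrange that

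$$d_k\le\ell_k:=c(\tau_k)+\delta. \tag{3.8}$$

Say that a completed step $j$ *bars* the pair $(I,\tau)$ if

$$\tau>\tau_j\quad\text{and}\quad W(z^j,I)>c(\tau)-d_j .$$

For $\tau>\tau_j$ we have $c(\tau)\ge\ell_j+(\tau-\tau_j)\delta$. So step $j$ bars at most $\theta\big(W(z^j,I)-(\ell_j-d_j)\big)/\delta$ pairs with a given block $I$. Because $\ell_j-d_j\ge0$, it follows from (3.7) that step $j$ bars at most $H$ pairs in all.

Let $\tau_k$ be the least integer $\tau>\tau_{k-1}$ for which at most $B/2$ of the pairs $(I,\tau)$ have been barred. Each integer skipped in steps $1,\dots,k$ accounts for more than $B/2$ barred pairs. Hence at most $2NH/B\le N$ integers are skipped. It follows that $\tau_k\le2N$ and

$$-\varepsilon\le c(\tau_k)<\ell_k\le-\varepsilon+(4N+1)\delta\le0. \tag{3.9}$$

*Choice of the column.* Let $(a^\circ,u^\circ)$ be a minimizer for $\varphi_k$ over $T_{k-1}\cup\{(\ell_k,0)\}$, with multiplier $z^\circ$ and level $d^\circ$. By (3.3), $d^\circ\le\ell_k$.

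If $d^\circ<\ell_k$, the column $(\ell_k,0)$ has weight zero in this minimizer. In that case we add no column and select $(a^\circ,u^\circ)$, so that (3.8) holds.

Suppose $d^\circ=\ell_k$. By (3.7), at most $16H/\gamma$ blocks have $W(z^\circ,I)>\gamma\delta/16$. Fewer than $N$ blocks have been used in earlier columns, and $B/2>N+16H/\gamma$. Thus there is an unused block $I$ such that $(I,\tau_k)$ is not barred and $W(z^\circ,I)\le\gamma\delta/16$.

Write $Q(v)=\varphi_k(u^\circ+2v)-\varphi_k(u^\circ)$. By Lemma 3.3 and (3.6), some value of the random vector $v$ satisfies

$$Q(v)-\frac{\delta\,\nu(v)}{2n}\le\frac{\gamma\delta}{16}-\frac{\gamma\delta}{2}. \tag{3.10}$$

As $\nu(v)\le n$, this gives $Q(v)\le\delta/2$. Also $z^\circ\cdot v\ge-\gamma\delta/16$, so (3.5) holds. Furthermore, convexity gives $Q(v)\ge2z^\circ\cdot v\ge-\gamma\delta/8$, and (3.10) then implies

$$\nu(v)\ge\gamma n/2. \tag{3.11}$$

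Add the column $(c(\tau_k),v)$ and select any minimizer over $T_k$. Lemma 3.4 yields (3.8).

*Verification of* (a) *and* (b). We have $d_j\le0$ by (3.8) and (3.9). Columns of $T_j$ satisfy the inequality in (a) for $z^j$ by (3.3). A column added at a step $k>j$ satisfies

$$c(\tau_k)+z^j\cdot v\ge c(\tau_k)-W(z^j,I)\ge d_j,$$

because $(I,\tau_k)$ was not barred. This proves (a).

For each added column, put $\hat y_i=2\varepsilon/(\sigma\nu(v))$ at the indices where $v_i>0$. Let all other entries of $\hat y$ be zero. The blocks used are disjoint, so $\hat y\cdot v=2\varepsilon$ for each added column. Also $\sum_i\hat y_i\le2N\varepsilon/\sigma$, whence $a^0+\hat y\cdot u^0\ge\varepsilon$. Finally, by (3.11),

$$|\hat y|^2\le\frac{8N\varepsilon^2}{\sigma^2\gamma n}=4R^2 .$$

Together with (3.9), this proves (b). ∎

## 4. A multiplier method with smooth subproblems

Rounding the corner of $\theta$ over an interval of length $h$ changes a quadratic penalty with coefficient $\rho$ by about $\rho h^2$ per constraint. Treating this as a fixed perturbation would add a term of order $\rho mh^2$ to the bound in Proposition 2.2. The method below reduces that term by a factor of $N$ while keeping the acceleration.

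Fix a random variable $\zeta$ with a $C^\infty$ density supported in $[0,1]$. For $h>0$, define

$$\psi_h(t)=\mathbb E\,\theta(t+h\zeta)^2=h^2\psi_1(t/h). \tag{4.1}$$

This function is convex, nondecreasing and infinitely differentiable, with $0\le\psi_h''\le2$.

Given $\rho>0$, let $u^k=f(x^k)$ and $S^k=\sum_{j\le k}ju^j$. At step $k$, use the penalty function

$$\varphi_k(u)=y^k\cdot u+\rho\sum_{i=1}^m\psi_h\Big(u_i+\frac{S_i^{k-1}}k\Big),\qquad y^k=\frac{\rho}{A_k}\sum_{j=1}^kj\,\theta(S^{j-1}). \tag{4.2}$$

Only two vectors need be stored to update $\varphi_k$.

**Theorem 4.1.** *For every admissible problem and every $N$, the method (4.2) satisfies*

$$f_0(\bar x)-\mu+\tfrac12\rho A_N|\theta(f(\bar x))|^2\le\frac{4\rho mh^2}{N+1}. \tag{4.3}$$

*Consequently,*

$$\eta(\bar x)\le\frac{4R^2}{\rho N^2}+\frac{4\rho mh^2}{N}. \tag{4.4}$$

The proof reduces to an inequality for real sequences.

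**Lemma 4.2.** *Let $b\ge0$, let $S_0=0$, and let $S_1,\dots,S_N$ be real numbers. Put*

$$Z_k=\sum_{j=1}^kj\,\theta(S_{j-1})+(k+1)\,\theta(S_k+kb),\qquad k=0,\dots,N.$$

*Then*

$$\sum_{k=1}^N(Z_k-Z_{k-1})\frac{S_k-S_{k-1}}k\ge\tfrac12\theta(S_N)^2-2Nb^2 .$$

**Proof.** Write

$$\Delta_k=S_k-S_{k-1},\qquad V_k=S_k+kb,\qquad w_k=\theta(V_k).$$

Thus $\Delta_k=V_k-V_{k-1}-b$. The $k$th term of the sum equals

$$\theta(S_{k-1})\Delta_k+(w_k-w_{k-1})\Delta_k+w_k\Delta_k/k .$$

Let $\chi(t)=\theta(t)-\theta(t-b)$. Then

$$w_k-w_{k-1}=\chi(V_k)+\big[\theta(S_k+(k-1)b)-\theta(S_{k-1}+(k-1)b)\big].$$

The function $t\mapsto\theta(t+(k-1)b)-\theta(t)$ is nondecreasing. Hence the bracket, multiplied by $\Delta_k$, is at least $(\theta(S_k)-\theta(S_{k-1}))\Delta_k$. The $k$th term is therefore at least

$$\theta(S_k)\Delta_k+\chi(V_k)\Delta_k+w_k\Delta_k/k. \tag{4.5}$$

We sum the three parts separately. By the convexity of $\frac12\theta^2$,

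$$\sum_k\theta(S_k)\Delta_k\ge\tfrac12\theta(S_N)^2 .$$

Next, $0\le\chi\le b$, and $\Gamma(t)=\int_0^t\chi$ is convex and nonnegative. Hence

$$\sum_k\chi(V_k)\Delta_k\ge\sum_k\big[\Gamma(V_k)-\Gamma(V_{k-1})-b^2\big]\ge-Nb^2 .$$

Finally, $w_k\Delta_k\ge\frac12(w_k^2-w_{k-1}^2)-bw_k$ and $w_0=0$. Summation by parts gives

$$\sum_k\frac{w_k\Delta_k}k\ge\sum_k\Big[\frac{w_k^2}{2k(k+1)}-\frac{bw_k}k\Big]\ge-\sum_k\frac{k+1}{2k}\,b^2\ge-Nb^2 .$$

Adding the three estimates proves the lemma. ∎

**Proof of Theorem 4.1.** Since $u^k+S^{k-1}/k=S^k/k$, differentiation of (4.2) gives

$$A_kz_i^k=\rho\,\mathbb E\Big[\sum_{j=1}^kj\,\theta(S_i^{j-1})+(k+1)\,\theta(S_i^k+kh\zeta)\Big].$$

This also holds for $k=0$. Apply Lemma 4.2 to each coordinate with $b=h\zeta\le h$, and take expectations. The sum in (2.3) is then at least

$$\tfrac12\rho|\theta(S^N)|^2-2\rho mNh^2 .$$

Now (4.3) follows from Lemma 2.1. To obtain (4.4), use $2Rt\le\frac12\rho A_Nt^2+2R^2/(\rho A_N)$. ∎

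## 5. Smoothness and rates of convergence

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes at $0$ and only there. For an integer $p\ge2$ and $0<r\le\infty$, let $\Phi(p,\omega,r)$ consist of the penalty functions of class $C^p$ such that

$$\|\nabla^2\varphi(u)\|\le2r,\qquad \|D^p\varphi(u)-D^p\varphi(u')\|\le\omega(|u-u'|)\quad\text{for all }u,u' . \tag{5.1}$$

The norms are the Euclidean operator norms. For $r=\infty$ the first condition is absent. We write $\asymp$ for equality up to positive factors depending only on $p$.

**Theorem 5.1.** *Let $s>0$ be the solution of*

$$s^{p-1}\omega(s)=R/\sqrt{mN}. \tag{5.2}$$

*If $m\ge K_pN^2$, then*

$$\eta_N\big(\Phi(p,\omega,r)\big)\asymp\frac{R^2}{rN^2}+\frac{Rs\sqrt m}{N^{3/2}}. \tag{5.3}$$

*The upper estimate holds for all $m$, and is attained by (4.2) with suitable $\rho$ and $h$.*

**Proof.** For the lower estimate we apply Theorem 3.1 twice. By (5.1), a coordinate difference of order $p+1$ with step $t$ has absolute value at most $t^p\omega(t)$. Take $\sigma=s/16$. Since $p\ge2$,

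$$(2\sigma)^p\omega(2\sigma)\le2\sigma\,8^{1-p}s^{p-1}\omega(s)\le\frac{\sigma R}{4\sqrt{mN}} .$$

Thus (3.1) holds, and (3.2) gives the second term in (5.3).

If $r<\infty$, a second difference with step $2\sigma$ has absolute value at most $8r\sigma^2$. So Theorem 3.1 also applies with $1$ in place of $p$ and $\sigma=R/(32r\sqrt{mN})$. This gives the first term.

For the upper estimate, note that $\psi_1^{(p)}$ and $\psi_1^{(p+1)}$ are bounded. Hence there is a constant $\beta_p\ge1$ such that

$$|\psi_h^{(p)}(t)-\psi_h^{(p)}(t')|\le\beta_ph^{2-p}\min\{1,|t-t'|/h\}.$$

The properties of a modulus give $\omega(t)\ge\omega(h)\min\{1,t/h\}$. The form $D^p\varphi_k$ is diagonal, and the norm of a diagonal form of order at least two is the largest absolute value of its entries. Therefore the functions (4.2) belong to $\Phi(p,\omega,r)$ if

$$h=s,\qquad \rho=\min\Big\{r,\ \frac{s^{p-2}\omega(s)}{\beta_p}\Big\}=\min\Big\{r,\ \frac{R}{\beta_p\,s\sqrt{mN}}\Big\}.$$

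Substitution in (4.4) yields

$$\eta(\bar x)\le\frac{4R^2}{rN^2}+4(\beta_p+1)\frac{Rs\sqrt m}{N^{3/2}} .\qquad ∎$$

**Corollary 5.2.** *If $\omega(t)=Mt$ and $m\ge K_pN^2$, then*

$$\eta_N\big(\Phi(p,\omega,r)\big)\asymp\frac{R^2}{rN^2}+\frac{R^{1+1/p}}{M^{1/p}}\cdot\frac{m^{(p-1)/2p}}{N^{(3p+1)/2p}} .$$

*For $p=2$ this is (1.3). In that case, for finite $r$, the order $R^2/(rN^2)$ is retained exactly when $M$ is at least of order $r^2\sqrt{mN}/R$.*

**Proof.** Here $s=\big(R/(M\sqrt{mN})\big)^{1/p}$. ∎

**Corollary 5.3.** *For fixed $p\ge2$, $\omega$, $r$, $R$ and $N$, the error $\eta_N(\Phi(p,\omega,r))$ tends to infinity with $m$.*

**Proof.** As $m\to\infty$, equation (5.2) forces $s\to0$. Hence $s\sqrt m=R/\big(\sqrt N\,s^{p-2}\omega(s)\big)\to\infty$. ∎

Thus no concave modulus of continuity for the Hessian, however weak, is compatible with a bound independent of $m$ such as that of Proposition 2.2.

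## 6. The Lagrangian that is linear in the multipliers

It remains to consider (1.2), where the jump in the second derivative is fixed at $f_i(x)=0$. For finite $r>0$, let $\Phi_r^0$ consist of the functions

$$\varphi(u)=y\cdot u+\rho|\theta(u)|^2,\qquad y\ge0,\quad 0\le\rho\le r .$$

**Theorem 6.1.** *If $m\ge2N$, then*

$$\frac{R^2}{8r(N+1)}\le\eta_N(\Phi_r^0)\le\frac{2R^2}{r(N+1)} .$$

**Proof.** For the upper bound, take $\rho=r$, $u^k=f(x^k)$ and $y^k=A_{k-1}z^{k-1}/A_k$, with averaging as in the conditional gradient method. Then $z^k=y^k+2r\theta(u^k)$. The sum in (2.3) is

$$2r\sum_kA_k|\theta(u^k)|^2\ge\frac rN\Big(\sum_kk|\theta(u^k)|\Big)^2\ge\frac{rA_N^2}N|\theta(f(\bar x))|^2 .$$

Hence $f_0(\bar x)-\mu+\frac12r(N+1)|\theta(f(\bar x))|^2\le0$, and the bound follows.

For the lower bound, put

$$\sigma=\frac{R\sqrt{m-N}}{2rm(N+1)},\qquad t=2r\sigma,\qquad \varepsilon=R\sigma\sqrt{m-N}=\sigma m(N+1)t .$$

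We apply Lemma 3.2 with the initial column $(-\varepsilon,\sigma(1,\dots,1))$. Let $y^k$ be the multiplier vector in $\varphi_k$. Among the indices not yet chosen, let $i_k$ maximize $y_i^k$. Add the column

$$\big(k\varepsilon,\,-(\varepsilon/t)e_{i_k}\big)$$

and select any minimizer. The value of this column at a multiplier $z$ is $(\varepsilon/t)(kt-z_{i_k})$.

All columns have $u_i\le\sigma$, so $y_i^k\le z_i^k\le y_i^k+t$. It follows that

$$z_i^k\le z_{i_k}^k+t\qquad\text{for } i\notin\{i_1,\dots,i_k\}. \tag{6.1}$$

Consequently, at $z^k$ every later column has a value at least that of the $k$th column, which is at least $d_k$.

Suppose that $d_k>0$. Then $z_{i_j}^k<jt$ for $j\le k$, by (3.3). With (6.1), this shows that all entries of $z^k$ are below $(N+1)t$. The initial column then has negative value at $z^k$, contradicting (3.3). Thus (a) holds.

For (b), take $\hat y_i=2R/\sqrt{m-N}$ at the $m-N$ indices never chosen, and $\hat y_i=0$ elsewhere. Then

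$$\eta_N(\Phi_r^0)\ge\frac\varepsilon2=\frac{R^2(m-N)}{4rm(N+1)}\ge\frac{R^2}{8r(N+1)} .\qquad ∎$$

**Remarks.** The loss in Theorem 5.1 is specific to inequalities. For affine equations the term $y\cdot u+r|u|^2$ has a constant Hessian, and the calculation in Proposition 2.2 still gives a bound independent of $m$. For inequalities the penalty must be monotone, and Lemma 3.3 shows the conflict between monotonicity and smoothness.

The proof of Theorem 3.1 uses $\varphi$ only on a cube about the origin. For large $m$, the lower bound of order $m^{1/4}N^{-7/4}$ therefore extends to families whose derivatives $\partial^3\varphi/\partial u_i^3$ are uniformly bounded on a fixed cube. This includes exponential and modified barrier Lagrangians with bounded multipliers and parameters. The lower bounds also apply to inexact minimization, since an exact minimizer meets any tolerance. The upper bounds have been proved here only for exact minimization.

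We have counted subproblems, not the work of solving them, and have made no attempt to optimize the constants. Randomized methods, and multiplier updates that use derivatives of the $f_i$, lie outside the model. The optimal order for smooth penalties when $m<K_pN^2$ remains open.
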